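\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bi}[1]{\boldsymbol{#1}}
\newcommand{\X}{\bi X}
\newcommand{\Y}{\bi Y}
\newcommand{\U}{\bi U}
\newcommand{\V}{\bi V}
\newcommand{\x}{\bi x}
\newcommand{\y}{\bi y}
\newcommand{\z}{\bi z}
\newcommand{\La}{\bi\Lambda}
\newcommand{\te}{\bi\theta}

\begin{document}

\begin{center}
{\LARGE Spatial L-moments Determine Every\\[1ex]
Multivariate Distribution with a Finite Mean}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\bigskip\noindent\textbf{Abbreviated Title:} Spatial L-moments

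\begin{center}
\textbf{Abstract}
\end{center}

Half of the Gini mean difference is the second L-moment, and the L-moments determine any univariate distribution with a finite mean. We show that the Gini covariance matrix belongs to a multivariate sequence with the same property. The first spatial L-moment is the mean, and the $k$th is the covariance of a random vector with the $(k-1)$th tensor power of its spatial rank. These tensors need only a first moment, are orthogonally equivariant and have unbiased estimators. We prove that they determine every distribution on $\R^d$ with a finite mean. If two such distributions share the first $K\ge2$ of them, their energy distance is at most an absolute constant times $\{(d+\log K)/K\}^{1/6}$ times their common Gini mean difference. An affine equivariant version determines every such distribution that is not concentrated on a hyperplane. For $d\ge2$, at any distribution with a bounded density and a finite second moment, the influence functions of the spatial L-moments span a dense subspace of the centered square integrable functions. Consequently, in smooth identifiable parametric models of such distributions, over compact parameter sets, matching $K$ spatial L-moments gives estimators whose asymptotic covariance tends to the inverse Fisher information as $K$ grows.

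\section{Introduction}

L-moments were put forward by Hosking (1990) as a replacement for the ordinary moments of a univariate distribution. The first is the mean, the second is half of the Gini mean difference (GMD), and the next two measure skewness and kurtosis. Three facts account for their wide use with heavy-tailed data. They exist in all orders as soon as the mean does. They are estimated without bias by $U$-statistics on which an outlier acts only linearly. Finally, they always determine the distribution (Chan, 1967; Konheim, 1971; Hosking, 1990), whereas ordinary moments can fail to do so even when all of them are finite.

The best known multivariate extension is the sequence of L-comoment matrices of Serfling and Xiao (2007), which is built on marginal ranks. It keeps the first two properties but loses the third. For example, a bivariate spherical $t$ distribution with a finite mean and the product of its marginals have the same L-comoment matrices in every order. These matrices also fail to rotate with the data. Decurninge (2014) restored the characterization by expanding a transport map from a fixed reference distribution in orthogonal polynomials. His coefficients are in general estimated through an empirical transport map and not by $U$-statistics. At order two, Dang, Sang and Weatherall (2016) replaced marginal ranks by the spatial rank $\bi r(\X)$. Their Gini covariance matrix (GCM), $2\E[\X\bi r^T(\X)]$, is symmetric and orthogonally equivariant, needs only a first moment, and is estimated by a $U$-statistic. This raises the question of whether the GCM is the second term of a full system of multivariate L-moments.

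In this paper we answer that question affirmatively. We define the spatial L-moments as the mean and the covariances of $\X$ with the tensor powers of $\bi r(\X)$, and we prove that they determine every distribution with a finite mean. No density, symmetry or condition on the support is needed. The result is quantitative and uniform: a prescribed accuracy in energy distance, relative to the GMD, is guaranteed by agreement up to an order that is linear in the dimension and does not depend on the distribution.

The univariate argument does not carry over. On the line, the rank of a continuous variable is uniform, so L-moments are the Legendre coefficients of the quantile function. For $d\ge2$ the law of the spatial rank depends on the unknown distribution. Spatial L-moments then reveal only the \emph{product} of two unknowns, the centered spatial quantile function and the law of the rank. The theorem of Koltchinskii (1997), that the rank function determines the distribution, does not apply, because that function is not given. We separate the two factors by playing two properties of the multivariate GMD against each other. It is strictly concave under mixing of distributions, but it is convex in the law of the rank when the above product is held fixed.

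An infinitesimal form of this argument settles the question of efficiency. Dang {\em et al.} (2016) found that their affine equivariant GCM estimates shape with about 98\% efficiency at the bivariate normal model. We show that, for $d\ge2$, spatial L-moments of increasing order recover all of the Fisher information in any smooth identifiable parametric model with bounded densities and finite second moments. The model need not be elliptical, and the parameter may describe skewness or tails. For univariate models, efficiency of estimators based on many L-moments was established by Alvarez {\em et al.} (2025).

There are other ways to characterize a distribution under a first moment. One can take the L-moments of all one-dimensional projections, or equivalently the expected convex hulls of Vitale (1987), and apply the Cram\'er--Wold theorem. Each order is then a function on the sphere, while a spatial L-moment is a finite array. Multivariate Gini indices based on zonoids and on optimal transport were studied by Koshevoy and Mosler (1997) and by Hallin and Mordant (2022).

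Section 2 recalls L-moments and spatial ranks, defines the spatial L-moments, and states the characterization theorems together with their affine equivariant form. Section 3 treats influence functions. Section 4 deals with estimation and asymptotic efficiency. Section 5 has concluding remarks, and the Appendix contains the proofs.

\section{Spatial L-moments}

\subsection{Univariate L-moments}

Let $X$ have a continuous distribution function $F$ and a finite mean, and let $r(x)=2F(x)-1$. The L-moments of $F$ are $\lambda_1=\E X$ and
\begin{equation}\label{eqn:lmom}
\lambda_k=\mbox{Cov}\{X,P_{k-1}(r(X))\},\qquad k\ge2,
\end{equation}
where $P_j$ is the Legendre polynomial of degree $j$. In particular $2\lambda_2=\E|X_1-X_2|$ is the GMD. Here and below, subscripts on random variables indicate independent copies. Knowing $\lambda_2,\dots,\lambda_K$ is the same as knowing the covariances of $X$ with $r(X),\dots,r(X)^{K-1}$, and this is the form that we extend.

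\subsection{Spatial Rank Function and Energy Distance}

Let $\X$ have a distribution $F$ on $\R^d$ with finite mean $\bi\mu$. Atoms are allowed. With $\bi s(\x)=\x/\|\x\|$ and $\bi s(\bi 0)=\bi 0$, the spatial rank function (M\"ott\"onen and Oja, 1995) is
$$
\bi r(\x)=\bi r_F(\x)=\E\,\bi s(\x-\X).
$$
It takes values in the closed unit ball. We write
$$
\gamma(F)=\gamma(\X)=\tfrac12\E\|\X_1-\X_2\|
$$
for half of the multivariate GMD. By Jensen's inequality, $\E\|\X-\bi\mu\|\le2\gamma(F)$. If $\bi W$ is any integrable random vector defined jointly with $\X$, then, because $\bi s$ is odd,
\begin{equation}\label{eqn:gini}
\E\,\bi W^T\bi r(\X)=\tfrac12\E(\bi W_1-\bi W_2)^T\bi s(\X_1-\X_2)\le\gamma(\bi W),
\end{equation}
with equality for $\bi W=\X$. The equality is the covariance representation of the GMD used by Dang {\em et al.} (2016). The same duality between sums of distances and antisymmetric kernels underlies sum-of-norms clustering (Dunlap and Mourrat, 2024).

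We also use the following standard fact (Sz\'ekely and Rizzo, 2013). If $\alpha$ is a finite signed measure of total mass zero with $\int\|\x\|\,d|\alpha|<\infty$ and Fourier transform $\hat\alpha$, then
\begin{equation}\label{eqn:neg}
-\iint\|\x-\y\|\,d\alpha(\x)\,d\alpha(\y)=c_d\int\frac{|\hat\alpha(\bi t)|^2}{\|\bi t\|^{d+1}}\,d\bi t
\end{equation}
with a constant $c_d>0$. The left side is therefore a positive definite quadratic form in $\alpha$. Its value at $\alpha=F-H$ is the energy distance
$$
\D(F,H)=2\E\|\X-\Y\|-2\gamma(F)-2\gamma(H),
$$
where $\X\sim F$ and $\Y\sim H$ are independent. Thus $\D^{1/2}$ is a metric.

\subsection{Definition of Spatial L-moments}

\begin{definition}
The spatial L-moments of a distribution $F$ on $\R^d$ with finite mean $\bi\mu$ are $\La_1(F)=\bi\mu$ and
$$
\La_k(F)=\La_k(\X)=\E\big[(\X-\bi\mu)\otimes\bi r(\X)^{\otimes(k-1)}\big],\qquad k\ge2.
$$
\end{definition}

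The tensor $\La_k$ has order $k$, and $2\La_2$ is the GCM, with $\mbox{tr}\,\La_2=\gamma(F)$. For continuous univariate $F$, (\ref{eqn:lmom}) gives $\lambda_2=\La_2$, $\lambda_3=\frac32\La_3$, $\lambda_4=\frac52\La_4-\frac32\La_2$, and so on. Tensors are measured in the Frobenius norm. For $k\ge2$ we have $\|\La_k\|\le2\gamma(F)$, and
\begin{equation}\label{eqn:ortho}
\La_k(cO\X+\bi b)=c\,O^{\otimes k}\La_k(\X)
\end{equation}
for $c>0$, orthogonal $O$ and $\bi b\in\R^d$. Conditioning on $\X_0$ shows that
\begin{equation}\label{eqn:kernel}
\La_k=\E\big[(\X_0-\X_1)\otimes\bi s(\X_0-\X_2)\otimes\cdots\otimes\bi s(\X_0-\X_k)\big].
\end{equation}
Like the GCM, these tensors can thus be written in terms of pairwise differences alone.

\subsection{Characterization Property}

Our main result is the multivariate form of Hosking's theorem.

\begin{theorem}\label{thm:char}
Let $F$ and $H$ be distributions on $\R^d$ with finite means. If $\La_k(F)=\La_k(H)$ for all $k\ge1$, then $F=H$.
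\end{theorem}

The next theorem shows that the characterization is stable, uniformly over all distributions.

\begin{theorem}\label{thm:stab}
There is an absolute constant $C$ with the following property. Let $F$ and $H$ be distributions on $\R^d$ with the same finite mean. Put $\Gamma=\gamma(F)+\gamma(H)$ and
$$
\Delta_t=\Big(\sum_{k=1}^\infty\frac{t^k}{k!}\,\|\La_{k+1}(F)-\La_{k+1}(H)\|^2\Big)^{1/2}.
$$
Then for every $t\ge1$,
\begin{equation}\label{eqn:stab}
\D(F,H)\le C\,\Gamma^{2/3}\Big(\Delta_t+\Gamma\sqrt{\frac{d+\log t}{t}}\Big)^{1/3}.
\end{equation}
If $\La_k(F)=\La_k(H)$ for all $k\le K$, where $K\ge2$, then
\begin{equation}\label{eqn:rate}
\D(F,H)\le C\Big(\frac{d+\log K}{K}\Big)^{1/6}\,\E_F\|\X_1-\X_2\|.
\end{equation}
\end{theorem}

The point of (\ref{eqn:rate}) is that it involves no tail or smoothness condition beyond the finite mean. The constant given by our proof is large, and we do not claim that the exponent is optimal. One consequence is a method of L-moments for proving limit theorems.

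\begin{corollary}\label{cor:conv}
Let $F,F_1,F_2,\dots$ have finite means. If $\La_k(F_n)\to\La_k(F)$ for every $k\ge1$, then $F_n\to F$ weakly and $\int\|\x\|\,dF_n\to\int\|\x\|\,dF$. The converse holds when $F$ has no atoms.
\end{corollary}

On the line, $F$ is recovered from its L-moments by a Legendre expansion. In $\R^d$ a convex minimization takes the place of that expansion. The tensors $\La_2,\La_3,\dots$ are the ordinary moments of the vector measure
\begin{equation}\label{eqn:m}
\bi m_F(A)=\E\big[(\X-\bi\mu)\,1\{\bi r(\X)\in A\}\big].
\end{equation}
This measure has total mass $\bi 0$ and lives on the closed unit ball, so these moments determine it. Let $\mathcal K$ be the set of probability measures $\nu$ on that ball such that $\bi m_F\ll\nu$ and such that $\V\sim\nu$ satisfies $\E\,\bi w(\V)^T\V\le\gamma(\bi w(\V))$ for every $\nu$-integrable $\bi w$. For $\nu\in\mathcal K$, let $F_\nu$ be the law of $\bi\mu+(d\bi m_F/d\nu)(\V)$.

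\begin{proposition}\label{prop:inv}
Let $F$ have a finite mean. The set $\mathcal K$ is convex, and $\nu\mapsto\gamma(F_\nu)$ is a convex function that attains its minimum on $\mathcal K$. Every minimizer satisfies $F_\nu=F$.
\end{proposition}

\subsection{The Affine Equivariant Version}

Suppose that $F$ has a finite mean and is not concentrated on a hyperplane. The transformation-retransformation GCM $\bi\Sigma_G$ of Dang {\em et al.} (2016) is the positive definite solution of
\begin{equation}\label{eqn:tr}
\bi\Sigma=\frac dc\,\E\frac{(\X_1-\X_2)(\X_1-\X_2)^T}{\sqrt{(\X_1-\X_2)^T\bi\Sigma^{-1}(\X_1-\X_2)}},
\end{equation}
with $0/0=0$. Since $F$ need not be elliptical here, we fix $c$ at its value for the normal model. The solution exists and is unique; see D\"umbgen {\em et al.} (2015) or the short argument in the Appendix.

\begin{definition}
The affine equivariant spatial L-moments of $F$ are
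$$
\La_k^G(\X)=(\bi\Sigma_G^{1/2})^{\otimes k}\,\La_k(\bi\Sigma_G^{-1/2}\X),\qquad k\ge1.
$$
\end{definition}

\begin{corollary}\label{cor:affine}
Consider distributions on $\R^d$ that have a finite mean and are not concentrated on a hyperplane.
\begin{enumerate}
\item[(i)] $\La_k^G(A\X+\bi b)=A^{\otimes k}\La_k^G(\X)$ for $k\ge2$, nonsingular $A$ and $\bi b\in\R^d$.
\item[(ii)] The sequence $\La_1^G,\La_2^G,\dots$ determines the distribution.
\item[(iii)] The distribution is centrally symmetric if and only if $\La_k^G=\bi 0$ for all odd $k\ge3$. It is elliptical, that is, an affine image of an orthogonally invariant law, if and only if in addition each $\La_{2j}^G$ is a multiple of the symmetrization of $\bi\Sigma_G^{\otimes j}$.
\end{enumerate}
\end{corollary}

The tensors $\La_k^G$ thus transform exactly as central moments do, although they need only a first moment.

\section{Influence Function}

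For $k\ge2$, each entry of $\La_k$ has the form
$$
T_{\bi p}(F)=\E\big[(\X-\bi\mu)^T\bi p(\bi r(\X))\big]
$$
for a polynomial map $\bi p:\R^d\to\R^d$. We denote the Jacobian matrix of $\bi p$ by $D\bi p$. The influence function (IF) of $\La_1$ is $\x-\bi\mu$.

\begin{proposition}\label{prop:if}
If $F$ has a finite mean, then
\begin{align*}
IF(\x;T_{\bi p},F)={}&(\x-\bi\mu)^T\{\bi p(\bi r(\x))-\E\,\bi p(\bi r(\X))\}-T_{\bi p}(F)\\
&+\E\big[(\X-\bi\mu)^TD\bi p(\bi r(\X))\{\bi s(\X-\x)-\bi r(\X)\}\big].
\end{align*}
\end{proposition}

In every order the IF grows at most linearly in $\|\x\|$, while that of the $k$th ordinary moment grows like $\|\x\|^k$.

Theorems \ref{thm:char} and \ref{thm:stab} leave open the possibility that some perturbation of $F$ changes no spatial L-moment to first order. Such a perturbation would be invisible at the scale $n^{-1/2}$. Our second main result excludes this.

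\begin{theorem}\label{thm:span}
Let $d\ge2$, and let $F$ have a bounded density and a finite second moment. Then the influence functions of the entries of $\La_1,\La_2,\dots$ span a dense subspace of $\{a\in L^2(F):\E\,a(\X)=0\}$.
\end{theorem}

\section{Estimation}

\subsection{Sample Spatial L-moments}

Let $\X_1,\dots,\X_n$ be a random sample from $F$, with mean $\bar{\X}$ and spatial ranks $\bi R_i=n^{-1}\sum_j\bi s(\X_i-\X_j)$. The sample spatial L-moments are $\hat{\La}_1=\bar{\X}$ and
$$
\hat{\La}_k=\frac1n\sum_{i=1}^n(\X_i-\bar{\X})\otimes\bi R_i^{\otimes(k-1)},\qquad k\ge2.
$$
The ranks take $O(n^2d)$ operations, as they do for the GCM. After that, each entry of $\hat{\La}_k$ takes $O(nk)$ operations. For $n>k\ge2$, let $\tilde{\La}_k$ be the average of the kernel in (\ref{eqn:kernel}) over all $(k+1)$-tuples of distinct indices, and let $\tilde{\La}_1=\bar{\X}$.

Collect the entries of $\La_1,\dots,\La_K$ in a vector $\bi L_K$, and define $\hat{\bi L}_K$ and $\tilde{\bi L}_K$ in the same way. Let $\bi\psi_K(\x)$ be the IF of $\bi L_K$.

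\begin{proposition}\label{prop:clt}
If $F$ has a finite mean, then $\tilde{\bi L}_K$ is unbiased, and both $\tilde{\bi L}_K$ and $\hat{\bi L}_K$ are strongly consistent. If $F$ has a finite second moment, then
$$
\sqrt n(\hat{\bi L}_K-\bi L_K)\to{\cal N}(\bi 0,\Omega_K),\qquad\Omega_K=\E[\bi\psi_K(\X)\bi\psi_K(\X)^T],
$$
in distribution, and the same holds for $\tilde{\bi L}_K$.
\end{proposition}

\subsection{Asymptotic Efficiency}

Let $\{F_{\te}:\te\in\Theta\}$ be a family of distributions on $\R^d$, $d\ge2$, with $\Theta$ open in $\R^q$. We assume the following.
\begin{description}
\item[A1] Distinct parameters give distinct distributions. Each $F_{\te}$ has a bounded density $f_{\te}$, and $\E_{\te}\|\X\|^2$ is finite and continuous in $\te$.
\item[A2] The map $\te\mapsto f_{\te}$ is continuously differentiable into $L^1((1+\|\x\|)d\x)$, with derivative $\bi\ell_{\te}f_{\te}$. The Fisher information $\mathcal I(\te)=\E_{\te}[\bi\ell_{\te}\bi\ell_{\te}^T]$ is finite and nonsingular.
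\end{description}
An example is the multivariate $t$ family with more than two degrees of freedom, in which the location, the scatter and the degrees of freedom are all unknown.

Fix a compact set $\Theta_0\subset\Theta$, and write $\bi L_K(\te)$ and $\Omega_K(\te)$ for the values at $F_{\te}$. The \emph{method of spatial L-moments} has two steps. First, let $\check{\te}$ minimize $\|\hat{\bi L}_K-\bi L_K(\te)\|$ over $\Theta_0$. Second, let $\hat{\te}_K$ minimize
$$
\{\hat{\bi L}_K-\bi L_K(\te)\}^T\{\Omega_K(\check{\te})+K^{-1}\bi I\}^{-1}\{\hat{\bi L}_K-\bi L_K(\te)\}
$$
over $\Theta_0$. The term $K^{-1}\bi I$ is included because $\Omega_K$ may be singular. The estimator uses the data only through $\hat{\La}_1,\dots,\hat{\La}_K$.

\begin{theorem}\label{thm:eff}
Let $d\ge2$, assume A1 and A2, and let $\Theta_0\subset\Theta$ be compact. There is a finite $K_0$ such that the following statements hold.
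\begin{enumerate}
\item[(i)] The first $K_0$ spatial L-moments identify $\te$ in $\Theta_0$.
\item[(ii)] For each $K\ge K_0$ and each interior point $\te$ of $\Theta_0$, $\sqrt n(\hat{\te}_K-\te)$ converges under $F_{\te}$ to a normal distribution ${\cal N}(\bi 0,V_K(\te))$.
\item[(iii)] At each such point, $V_K(\te)\to\mathcal I(\te)^{-1}$ as $K\to\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
It is a known principle that moment estimators approach efficiency when the score lies in the closed span of the moment functions (Carrasco and Florens, 2014). The new ingredients are Theorems \ref{thm:char} and \ref{thm:span}, which verify identification and the spanning condition for all of these models at once. The limits are taken first in $n$ and then in $K$.
\end{remark}

\section{Conclusion}

The Gini covariance matrix is, up to a factor of two, the second term of a sequence of tensors with the three basic properties of univariate L-moments. The tensors exist under a finite mean, have unbiased estimators with at most linear influence, and determine the distribution. They are orthogonally equivariant, and standardization makes them affine equivariant at nondegenerate distributions. In the parametric models of Section 4.2, their loss of efficiency vanishes as the order grows.

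Three questions remain open. The first is the best exponent in (\ref{eqn:rate}). The second is how $K$ should grow with the sample size. The third concerns symmetry. For $k\ge3$ the definition makes $\La_k$ symmetric only in its last $k-1$ indices, and we do not know whether the fully symmetrized tensors already determine the distribution.

\section{Appendix}

The results of Section 2 rest on the following lemma, in which $\U$ and $\V$ play the role of exact or perturbed spatial ranks.

\begin{lemma}\label{lem:key}
Let $(\X,\U)$ and $(\Y,\V)$ be random pairs in $\R^d\times\R^d$, where $\X\sim F$ and $\Y\sim H$ have mean $\bi 0$, and $\U$ and $\V$ are bounded. Suppose that for some $\tau\ge0$:
\begin{enumerate}
\item[(a)] $\E\,\X^T\U=\gamma(F)$ and $\E\,\Y^T\V=\gamma(H)$;
\item[(b)] $\E\,\bi w(\U)^T\U\le(1+\tau)\gamma(\bi w(\U))$ whenever $\bi w(\U)$ is integrable, and the same holds for $\V$.
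\end{enumerate}
Put $\Gamma=\gamma(F)+\gamma(H)$ and
$$
\delta=\sup_{\bi p}\big|\E\,\X^T\bi p(\U)-\E\,\Y^T\bi p(\V)\big|,
$$
where the supremum is over Borel maps with $\|\bi p\|\le1$ everywhere. Then
$$
\D(F,H)\le43\,\Gamma^{2/3}(\delta+\tau\Gamma)^{1/3}.
$$
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:key}}. If $\Gamma=0$, both laws are the point mass at $\bi 0$. Otherwise divide $\X$ and $\Y$ by $\Gamma$, so that $\Gamma=1$. Write $\varepsilon=\delta+\tau$ and $\D=\D(F,H)$. We have $\E\|\X\|+\E\|\Y\|\le2$, and hence $\D\le2$. We may therefore assume that $\varepsilon\le1$ and $\D>0$.

Let $\pi$ be the average of the laws of $\U$ and $\V$. These laws have densities $1+b$ and $1-b$ with respect to $\pi$, where $|b|\le1$. Define $\pi$-integrable vector functions $\z$ and $\bi e$ of $\bi u$ by
$$
\z+\bi e=(1+b)\,\E(\X\mid\U=\bi u),\qquad \z-\bi e=(1-b)\,\E(\Y\mid\V=\bi u).
$$
For bounded Borel $\bi p$,
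\begin{equation}\label{eqn:ze}
\E\,\X^T\bi p(\U)=\int(\z+\bi e)^T\bi p\,d\pi,\qquad\E\,\Y^T\bi p(\V)=\int(\z-\bi e)^T\bi p\,d\pi,
\end{equation}
so $\delta=2\int\|\bi e\|\,d\pi$. Let $G_+$ and $G_-$ be the laws of $\z(\U)$ and $\z(\V)$. Their average $G$ is the law of $\z$ under $\pi$. All three have finite means.

\medskip\noindent\emph{Step 1: $G_+$ is close to $G_-$.} Use subscripts $1$ and $2$ for evaluation at the two variables of a double integral with respect to $\pi\otimes\pi$. Conditioning on $(\U_1,\U_2)$ or on $(\V_1,\V_2)$ and applying Jensen's inequality gives
\begin{align*}
2\gamma(F)&\ge\iint\|(1+b_2)(\z_1+\bi e_1)-(1+b_1)(\z_2+\bi e_2)\|,\\
2\gamma(H)&\ge\iint\|(1-b_2)(\z_1-\bi e_1)-(1-b_1)(\z_2-\bi e_2)\|.
\end{align*}
The two vectors inside the norms add up to $2(\z_1-\z_2)+2(b_2\bi e_1-b_1\bi e_2)$. By the triangle inequality,
\begin{equation}\label{eqn:upper}
2\gamma(G)\le1+\delta.
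\end{equation}
On the other hand, (a), (\ref{eqn:ze}) and (b) give
$$
1=2\int\z^T\bi u\,d\pi=\E\,\z(\U)^T\U+\E\,\z(\V)^T\V\le(1+\tau)\{\gamma(G_+)+\gamma(G_-)\}.
$$
Thus $\gamma(G_+)+\gamma(G_-)\ge1-\tau$. Expanding the mixture $G$ yields
$$
2\gamma(G)=\gamma(G_+)+\gamma(G_-)+\tfrac14\D(G_+,G_-).
$$
Together with (\ref{eqn:upper}), this proves
\begin{equation}\label{eqn:step1}
\D(G_+,G_-)\le4\varepsilon,\qquad2\gamma(G)\ge1-\tau.
\end{equation}

\medskip\noindent\emph{Step 2: $F$ and $H$ are close to $G$.} Let $\X'\sim F$, $\Y'\sim H$ and $\bi Z\sim G$ be independent of each other and of the given pairs. For $a\ge1$ we have $\|\X-\X'\|\ge(\X-\X')^T\bi s(\z(\U)-a\X')$. Taking expectations and using (\ref{eqn:ze}),
$$
2\gamma(F)\ge\int\E\big[\{\z+\bi e-(1+b)\X'\}^T\bi s(\z-a\X')\big]\,d\pi.
$$
The vector in braces equals $(\z-a\X')+(a-1)\X'+\bi e-b\X'$. The expression in square brackets is therefore at least
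$$
\|\z-\X'\|-2(a-1)\|\X'\|-\|\bi e\|-b\,\X'^T\bi s(\z-a\X').
$$
The same bound holds for $H$, with $\Y'$, $-\bi e$ and $-b$ in place of $\X'$, $\bi e$ and $b$.

The Lipschitz function $a\mapsto\|\z-a\X'\|$ has derivative $-\X'^T\bi s(\z-a\X')$ almost everywhere. Add the bounds for $F$ and $H$ and average over $a\in[1,1+h]$, where $h>0$. By Fubini's theorem,
\begin{equation}\label{eqn:step2}
\E\|\bi Z-\X'\|+\E\|\bi Z-\Y'\|\le2+2h+\delta+\frac{B(1)-B(1+h)}{h},
\end{equation}
where
$$
B(a)=\int b\,\{\E\|\z-a\X'\|-\E\|\z-a\Y'\|\}\,d\pi.
$$
If $F^a$ and $H^a$ denote the laws of $a\X'$ and $a\Y'$, then
$$
B(a)=\tfrac12\iint\|\x-\y\|\,d(G_+-G_-)(\x)\,d(F^a-H^a)(\y).
$$
Since $\D(F^a,H^a)=a\D$, the Cauchy--Schwarz inequality for the form (\ref{eqn:neg}), together with (\ref{eqn:step1}), gives $|B(a)|\le\sqrt{a\varepsilon\D}$. Now (\ref{eqn:step1}) and (\ref{eqn:step2}) imply
\begin{align*}
\D&\le2\D(F,G)+2\D(G,H)\\
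&=4\{\E\|\bi Z-\X'\|+\E\|\bi Z-\Y'\|\}-4-8\gamma(G)\\
&\le8h+4\varepsilon+4(1+\sqrt{1+h})\,\frac{\sqrt{\varepsilon\D}}{h}.
\end{align*}
Take $h=\D/16\le1/8$. Then $\D/2\le4\varepsilon+132\sqrt{\varepsilon/\D}$. Using $\D\le2$ and $\varepsilon\le1$, we get $\D^{3/2}\le276\sqrt\varepsilon$, and hence $\D\le43\varepsilon^{1/3}$. \hfill$\square$

\vspace{2ex}
\noindent{\bf Proof of Theorem \ref{thm:char}}. The means agree, so we may take both to be $\bi 0$. Apply Lemma \ref{lem:key} with $\U=\bi r_F(\X)$ and $\V=\bi r_H(\Y)$. By (\ref{eqn:gini}), conditions (a) and (b) hold with $\tau=0$. The compactly supported vector measures $\bi m_F$ and $\bi m_H$ in (\ref{eqn:m}) give the same integral to every polynomial. By the Weierstrass theorem they are equal, so $\delta=0$. Hence $\D(F,H)=0$ and $F=H$. \hfill$\square$

\vspace{2ex}
\noindent{\bf Proof of Theorem \ref{thm:stab}}. Take the common mean to be $\bi 0$. Let $\bi\xi\sim{\cal N}(\bi 0,\bi I_d)$ be independent of $\X$ and $\Y$, and put $\rho=\sqrt d+\sqrt{\log t}$. Gaussian concentration gives $P(\|\bi\xi\|>\rho)\le t^{-1/2}$. Set
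$$
\bi\eta=t^{-1/2}\bi\xi\,1\{\|\bi\xi\|\le\rho\},\qquad\U=\bi r_F(\X)+\bi\eta,\qquad\V=\bi r_H(\Y)+\bi\eta.
$$
Condition (a) of Lemma \ref{lem:key} holds by independence. Since $\E\,\bi\eta=\bi 0$, any integrable $\bi W$ satisfies
$$
\E\,\bi W^T\bi\eta\le\rho t^{-1/2}\,\E\|\bi W-\E\bi W\|\le2\rho t^{-1/2}\gamma(\bi W).
$$
With (\ref{eqn:gini}), this gives condition (b) with $\tau=2\rho t^{-1/2}$.

To bound $\delta$, let $\|\bi p\|\le1$. Replacing $\bi\eta$ by $t^{-1/2}\bi\xi$ changes $\E\,\X^T\bi p(\U)-\E\,\Y^T\bi p(\V)$ by at most
$$
2t^{-1/2}(\E\|\X\|+\E\|\Y\|)\le4\Gamma t^{-1/2}.
$$
For the resulting difference we use a calculation familiar from moment matching of Gaussian mixtures (see Wu and Yang, 2020). Put $\bi m=\bi m_F-\bi m_H$ and $N_{\bi u}=\exp(\sqrt t\,\bi u^T\bi\xi-t\|\bi u\|^2/2)$. A shift of the Gaussian variable shows that the difference equals
$$
\E\Big[\bi p(t^{-1/2}\bi\xi)^T\int N_{\bi u}\,\bi m(d\bi u)\Big].
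$$
Since $\E N_{\bi u}N_{\bi v}=\exp(t\bi u^T\bi v)$, its square is at most
$$
\iint e^{t\bi u^T\bi v}\,\bi m(d\bi u)^T\bi m(d\bi v)=\sum_{k\ge0}\frac{t^k}{k!}\Big\|\int\bi m(d\bi u)\otimes\bi u^{\otimes k}\Big\|^2=\Delta_t^2.
$$
Therefore
$$
\delta+\tau\Gamma\le\Delta_t+(4+2\rho)\Gamma t^{-1/2}\le\Delta_t+7\Gamma\sqrt{(d+\log t)/t},
$$
and (\ref{eqn:stab}) follows from Lemma \ref{lem:key}.

In the setting of (\ref{eqn:rate}) we have $\gamma(F)=\gamma(H)$, so $\Gamma=\E_F\|\X_1-\X_2\|$. For $K<4$ the claim follows from $\D(F,H)\le2\Gamma$. For $K\ge4$ take $t=K/4$. Only terms with $k\ge K$ remain in $\Delta_t$, and each norm there is at most $2\Gamma$. Hence
$$
\Delta_t^2\le4\Gamma^2\sum_{k\ge K}\frac{t^k}{k!}\le\frac{16}3\Gamma^2\Big(\frac e4\Big)^K\le\frac{16\Gamma^2}{3K}.
$$
This gives $\delta+\tau\Gamma\le17\Gamma\sqrt{(d+\log K)/K}$. Both inequalities of the theorem thus hold with $C=111$. \hfill$\square$

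\vspace{2ex}
\noindent{\bf Proof of Corollary \ref{cor:conv}}. Suppose that the spatial L-moments converge. The means converge, so we may center all the distributions. The numbers $\gamma(F_n)=\mbox{tr}\,\La_2(F_n)$ converge to $\gamma(F)$. Hence the first moments and the norms $\|\La_k(F_n)\|$ are uniformly bounded. For fixed $t$, the quantity $\Delta_t$ for the pair $(F_n,F)$ tends to zero by dominated convergence. Letting $n\to\infty$ and then $t\to\infty$ in (\ref{eqn:stab}) gives $\D(F_n,F)\to0$.

The sequence $F_n$ is tight. By Fatou's lemma in (\ref{eqn:neg}), every weak limit point has the characteristic function of $F$, so $F_n\to F$ weakly. Together with $\gamma(F_n)\to\gamma(F)$, this makes $\|\X_1-\X_2\|$ uniformly integrable along the sequence. The same is then true of $\|\X_1\|\le\E(\|\X_1-\X_2\|\mid\X_1)$, so the first moments converge.

Conversely, if $F$ has no atoms, the kernel in (\ref{eqn:kernel}) is continuous almost everywhere under $F^{\otimes(k+1)}$. Its norm is at most $\|\x_0\|+\|\x_1\|$, which is uniformly integrable under the assumed convergence. Its expectations therefore converge, as do the means. \hfill$\square$

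\vspace{2ex}
\noindent{\bf Proof of Proposition \ref{prop:inv}}. By (\ref{eqn:neg}), $\gamma$ is concave under mixing. Each inequality defining $\mathcal K$ thus bounds a linear function of $\nu$ by a concave one, and $\mathcal K$ is convex. If $\nu$ and $\bi m_F$ have densities $f$ and $\z$ with respect to a measure $\pi$, then
$$
2\gamma(F_\nu)=\iint\|f(\bi v)\z(\bi u)-f(\bi u)\z(\bi v)\|\,d\pi(\bi u)\,d\pi(\bi v),
$$
which is convex in $f$.

For $\nu\in\mathcal K$, take $\V\sim\nu$ and $\Y=(d\bi m_F/d\nu)(\V)$. Then $\E\Y=\bi 0$ and
$$
\gamma(F_\nu)\ge\E\,\Y^T\V=\int\bi u^T\bi m_F(d\bi u)=\gamma(F).
$$
The law of $\bi r(\X)$ lies in $\mathcal K$ by (\ref{eqn:gini}). For this law, $F_\nu$ is the distribution of $\E(\X\mid\bi r(\X))$, so equality holds by Jensen's inequality. At any minimizer, Lemma \ref{lem:key} therefore applies to $(\X-\bi\mu,\bi r(\X))$ and $(\Y,\V)$ with $\tau=\delta=0$. It gives $F_\nu=F$. \hfill$\square$

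\vspace{2ex}
\noindent{\bf Proof of Corollary \ref{cor:affine}}. The right side of (\ref{eqn:tr}) maps positive definite matrices to positive definite matrices, preserves the Loewner order, and is homogeneous of degree $1/2$. It is therefore a contraction with factor $1/2$ in the complete Thompson metric
$$
\inf\{t\ge0:e^{-t}\bi\Sigma_1\preceq\bi\Sigma_2\preceq e^t\bi\Sigma_1\},
$$
and it has a unique fixed point. This is the argument used for Lewis weights by Cohen and Peng (2015). Uniqueness gives $\bi\Sigma_G(A\X+\bi b)=A\bi\Sigma_GA^T$. The matrix $(A\bi\Sigma_GA^T)^{-1/2}A\bi\Sigma_G^{1/2}$ is orthogonal, so (i) follows from (\ref{eqn:ortho}).

We have $\La_1^G=\bi\mu$, and (\ref{eqn:tr}) gives $\La_2^G=c\,\bi\Sigma_G/(2d)$. The sequence therefore determines $\bi\mu$, $\bi\Sigma_G$ and all spatial L-moments of $\bi Z=\bi\Sigma_G^{-1/2}(\X-\bi\mu)$. Theorem \ref{thm:char} now gives (ii).

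By Theorem \ref{thm:char} and (\ref{eqn:ortho}), an orthogonal matrix $O$ preserves the law of $\bi Z$ if and only if $O^{\otimes k}\La_k(\bi Z)=\La_k(\bi Z)$ for all $k\ge2$. The choice $O=-\bi I_d$ proves the first claim in (iii). By equivariance of $\bi\Sigma_G$, $\X$ is elliptical if and only if $\bi Z$ is orthogonally invariant. The stated form of the tensors implies this invariance, because the symmetrization of $\bi I_d^{\otimes j}$ is fixed by every $O$. Conversely, under invariance $\bi r(\bi Z)$ is $\bi s(\bi Z)$ times a function of $\|\bi Z\|$. Then $\La_k(\bi Z)$ is a multiple of the $k$th moment tensor of the uniform law on the sphere, which has the stated form. \hfill$\square$

\vspace{2ex}
\noindent{\bf Proof of Proposition \ref{prop:if}}. The distribution $(1-\varepsilon)F+\varepsilon\delta_{\x}$ has mean $\bi\mu+\varepsilon(\x-\bi\mu)$ and rank function $\y\mapsto\bi r(\y)+\varepsilon\{\bi s(\y-\x)-\bi r(\y)\}$. The value of $T_{\bi p}$ at this distribution is a polynomial in $\varepsilon$, and its linear coefficient is the stated expression. \hfill$\square$

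\vspace{2ex}
\noindent{\bf Proof of Theorem \ref{thm:span}}. Take $\bi\mu=\bi 0$. Let $a\in L^2(F)$ have mean zero and be orthogonal to all the influence functions. We must show that $a=0$. In this proof, $C$ denotes constants that depend on $F$ and $a$.

Orthogonality to the IF of the mean gives $\E[a(\X)\X]=\bi 0$. Put $\bi w(\x)=\E[a(\X)\bi s(\x-\X)]$, a bounded continuous function. By Proposition \ref{prop:if},
\begin{equation}\label{eqn:orth}
\E\big[a(\X)\X^T\bi p(\bi r(\X))\big]+\E\big[\X^TD\bi p(\bi r(\X))\,\bi w(\X)\big]=0
\end{equation}
for every polynomial map $\bi p$. Any $C^1$ map on $\R^d$ can be approximated by polynomials in the $C^1$ norm on the closed unit ball. Hence (\ref{eqn:orth}) holds for all $C^1$ maps.

\medskip\noindent\emph{Step 1: change of variables.} The Jacobian matrix of $\bi s$ is
$$
J(\x)=\frac{\bi I_d-\bi s(\x)\bi s(\x)^T}{\|\x\|}.
$$
It is even and positive semidefinite. Since $d\ge2$, it is locally integrable and is the weak derivative of $\bi s$. It lies in $L^1+L^\infty$, and the density of $F$ lies in $L^1\cap L^\infty$. Thus $M(\x)=\E J(\x-\X)$ is continuous, and $\bi r$ is $C^1$ with Jacobian matrix $M$.

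For a unit vector $\bi e$, the number $\bi e^TJ(\x-\y)\bi e$ is the squared distance from $\y$ to the line $\x+\R\bi e$, divided by $\|\x-\y\|^3$. Choose $R$ with $P(\|\X\|\le R)\ge1/2$. Because the density is bounded, there is $\kappa>0$ such that, for every line, the points of this ball within distance $\kappa$ of the line have probability at most $1/4$. Therefore
$$
M(\x)\succeq\frac{\kappa^2}{4(R+\|\x\|)^3}\,\bi I_d.
$$
It follows that $\bi r$ is a $C^1$ diffeomorphism onto an open set.

Since $\E\,a(\X)=0$ and $\|\bi s(\x-\y)-\bi s(\x)\|\le2\|\y\|/\|\x\|$, we have $\|\bi w(\x)\|\le C/(1+\|\x\|)$. The continuous field $\bi v=M^{-1}\bi w$ thus satisfies $\|\bi v(\x)\|\le C(1+\|\x\|)^2$. By the second moment assumption,
\begin{equation}\label{eqn:int}
\E\|\bi v(\X)\|<\infty,\qquad\E\big[\bi v(\X)^TM(\X)\bi v(\X)\big]=\E\big[\bi v(\X)^T\bi w(\X)\big]<\infty.
\end{equation}

Let $\bi g:\R^d\to\R^d$ be $C^1$ with compact support. Use $\bi p=\bi g\circ\bi r^{-1}$, extended by zero, in (\ref{eqn:orth}). With $\chi(\x)=\x^T\bi g(\x)$ and all functions evaluated at $\X$, the result is
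\begin{equation}\label{eqn:weak}
\E[a\chi+\bi v^T\nabla\chi]=\E[\bi v^T\bi g].
\end{equation}

\medskip\noindent\emph{Step 2: the field $\bi v$ is radial.} Take $\bi g(\x)=\zeta(\x)A\x$, where $A$ is antisymmetric and $\zeta$ is any compactly supported $C^1$ function. Then $\chi=0$, so $\bi v(\X)^TA\X=0$ almost surely. Letting $A$ run through a basis of the antisymmetric matrices gives
$$
\bi v(\X)=\beta(\X)\X\quad\mbox{almost surely},\qquad\beta(\x)=\x^T\bi v(\x)/\|\x\|^2.
$$
By (\ref{eqn:int}), the bounded density and the local integrability of $1/\|\x\|$, we have $\E[|\beta(\X)|(1+\|\X\|)]<\infty$.

Now let $\chi$ be $C^1$ with compact support in $\R^d\setminus\{\bi 0\}$, and take $\bi g(\x)=\chi(\x)\x/\|\x\|^2$. Then (\ref{eqn:weak}) becomes
\begin{equation}\label{eqn:beta}
\E[\beta\chi]=\E[a\chi+\bi v^T\nabla\chi].
\end{equation}
This identity extends to $\chi=1$ and to each coordinate of $\x\mapsto\bi s(\y-\x)$, for any fixed $\y$. To see this, multiply $\chi$ by smooth cutoff functions that vanish within distance $1/n$ of $\bi 0$ and $\y$, and outside the ball of radius $2n$. Their gradients can be taken to be $O(n)$ on a bounded set of probability $O(n^{-d})$, and $O(1/n)$ elsewhere. By (\ref{eqn:int}), the extra term in (\ref{eqn:beta}) is $O(n^{1-d})+O(1/n)$, which tends to zero. The other terms converge by dominated convergence.

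We conclude that $\E\,\beta(\X)=0$. Since $\bi w=M\bi v$, we also obtain, for every $\y$,
\begin{equation}\label{eqn:balance}
\E[\beta(\X)\bi s(\y-\X)]=\E\big[J(\y-\X)\{\bi v(\y)-\bi v(\X)\}\big].
\end{equation}

\medskip\noindent\emph{Step 3: comparison of signs.} Take the inner product of (\ref{eqn:balance}) with $\bi v(\y)$, which equals $\beta(\y)\y$ for $F$-almost every $\y$. Integrate with respect to $F$ and symmetrize. With $\bi v_i=\bi v(\X_i)$, we get
$$
\E\big[\beta(\X_1)\beta(\X_2)\|\X_1-\X_2\|\big]=\E\big[(\bi v_1-\bi v_2)^TJ(\X_1-\X_2)(\bi v_1-\bi v_2)\big].
$$
All integrals converge absolutely. On the left this follows from the moment bound for $\beta$. On the right it follows from (\ref{eqn:int}) and the Cauchy--Schwarz inequality for the form $J$.

The right side is nonnegative. By (\ref{eqn:neg}) with $d\alpha=\beta\,dF$, the left side is strictly negative unless $\beta(\X)=0$ almost surely. Hence $\beta$ and $\bi v$ vanish almost surely. Now (\ref{eqn:beta}) says that $\E[a\chi]=0$ for every test function $\chi$ supported away from $\bi 0$. Therefore $a=0$. \hfill$\square$

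\vspace{2ex}
\noindent{\bf Proof of Proposition \ref{prop:clt}}. For $k\ge2$, $\tilde{\La}_k$ and $\hat{\La}_k$ are the $U$- and $V$-statistics of the kernel in (\ref{eqn:kernel}). The norm of this kernel is at most $\|\x_0\|+\|\x_1\|$. Counting tuples with a repeated index gives
$$
\|\hat{\La}_k-\tilde{\La}_k\|\le C_k\,n^{-2}\sum_{i=1}^n\|\X_i\|.
$$
The claims follow from the strong law and the central limit theorem for $U$-statistics with integrable and square integrable kernels, respectively (Serfling, 1980, Chapter 5). The linear term of the Hoeffding decomposition is $n^{-1}\sum_i\bi\psi_K(\X_i)$. \hfill$\square$

\vspace{2ex}
\noindent{\bf Proof of Theorem \ref{thm:eff}}. By (\ref{eqn:kernel}), each entry of $\bi L_K(\te)$ is a bounded multilinear form on $L^1((1+\|\x\|)d\x)$, evaluated at $(f_{\te},\dots,f_{\te})$. By A2, $\bi L_K$ is $C^1$, the score has mean zero, and the Jacobian matrix of $\bi L_K$ is
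$$
D_K=\E_{\te}[\bi\psi_K\bi\ell_{\te}^T].
$$
By A1 and Scheff\'e's lemma, $\te\mapsto f_{\te}$ is continuous into $L^1((1+\|\x\|^2)d\x)$. The entries of $\Omega_K$ are given by bounded multilinear forms on that space, so $\Omega_K(\te)$ is continuous.

Put $W_K=(\Omega_K+K^{-1}\bi I)^{-1}$ and $\mathcal I_K=D_K^TW_KD_K$. For $\bi c\in\R^q$,
\begin{align*}
\bi c^T\mathcal I_K\bi c&=\sup_{\bi w}\{2\bi w^TD_K\bi c-\bi w^TW_K^{-1}\bi w\}\\
&=\bi c^T\mathcal I\bi c-\inf_{\bi w}\big\{\E_{\te}(\bi c^T\bi\ell_{\te}-\bi w^T\bi\psi_K)^2+K^{-1}\|\bi w\|^2\big\}.
\end{align*}
By Theorem \ref{thm:span}, the expectation can be made arbitrarily small with a vector $\bi w$ of some finite length. Padding that vector with zeros as $K$ grows shows that the infimum tends to zero. Thus
\begin{equation}\label{eqn:info}
\mathcal I_K(\te)\to\mathcal I(\te)\quad\mbox{for every }\te\in\Theta.
\end{equation}

In particular, at each $\te$ some $D_K$ has full column rank. On a neighborhood of that point, $\bi L_K$ is then one-to-one with a Jacobian matrix of full rank, and this remains true for larger $K$. By compactness, there are $K_1$ and $\rho>0$ such that $D_{K_1}$ has full rank on $\Theta_0$ and $\bi L_{K_1}$ separates distinct points of $\Theta_0$ at distance less than $\rho$. The compact sets
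$$
\{(\te,\te')\in\Theta_0^2:\|\te-\te'\|\ge\rho,\ \bi L_K(\te)=\bi L_K(\te')\}
$$
decrease with $K$. Their intersection is empty by Theorem \ref{thm:char} and A1. Hence one of them is empty, for some $K_0\ge K_1$. This proves (i).

Fix $K\ge K_0$ and an interior point $\te$ of $\Theta_0$. The map $\bi L_K$ has a continuous inverse on $\bi L_K(\Theta_0)$, so Proposition \ref{prop:clt} shows that $\check{\te}$ is consistent. The weight matrix then converges to the positive definite matrix $W_K(\te)$, and $\hat{\te}_K$ is consistent as well. With probability tending to one, $\hat{\te}_K$ is an interior point and satisfies the first order condition. Expanding $\bi L_K(\hat{\te}_K)$ about $\te$ in that condition gives
$$
\sqrt n(\hat{\te}_K-\te)=\mathcal I_K^{-1}D_K^TW_K\,\sqrt n\{\hat{\bi L}_K-\bi L_K(\te)\}+o_p(1).
$$
This proves (ii), with $V_K=\E_{\te}[\bi\varphi\bi\varphi^T]$ and $\bi\varphi=\mathcal I_K^{-1}D_K^TW_K\bi\psi_K$.

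Since $\E_{\te}[\bi\varphi\bi\ell_{\te}^T]=\bi I_q$, the matrix Cauchy--Schwarz inequality gives $V_K\succeq\mathcal I^{-1}$. Since $\Omega_K\preceq W_K^{-1}$, we also have $V_K\preceq\mathcal I_K^{-1}$. Statement (iii) now follows from (\ref{eqn:info}). \hfill$\square$

\end{document}
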